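\documentclass{article}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend,ruled,noline,linesnumbered]{algorithm2e}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theorem*}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\uni}{\mathcal N}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\mon}{\textsc{MSM}}
\newcommand{\nmon}{\textsc{GSM}}
\newcommand{\pmat}{\textsc{MSPM}}
\newcommand{\ramp}{\textsc{RampSwap}}
\newcommand{\ins}{\textsc{Insert}}
\newcommand{\round}{\textsc{Round}}
\SetArgSty{textnormal}

\title{Submodular Maximization Beyond $1/4$ in $n$ Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well a monotone submodular function on $n$ elements can be maximized under a matroid constraint when only $n$ of its values may be queried. The best ratio known for this budget is $1/4$. We give a randomized algorithm that never exceeds $n$ queries and whose expected ratio is at least $0.4626-o(1)$, and at least $1/e$ for every $n$. Its first stage reaches $1/e$ with only $n/e$ queries in expectation, a tradeoff that no deterministic algorithm can match. Within $n$ queries we also obtain the ratio $0.289$ for non-monotone functions, and the ratio $(1-e^{-(p+1)})/(p+1)-o(1)$ for monotone functions under a $p$-matchoid constraint.
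\end{abstract}

\section{Introduction}

\paragraph{Submodular optimization.}
Let \mon{} be the problem of maximizing a monotone submodular function over the independent sets of a matroid on $n$ elements. Let \nmon{} be the same problem without monotonicity, and let \pmat{} be the monotone problem over a $p$-matchoid. With polynomially many value queries, \mon{} is well understood. Greedy has ratio $1/2$~\cite{FNW}, continuous greedy has ratio $1-1/e$~\cite{CCPV}, and the latter is optimal~\cite{NW}. Much less is known when evaluations are so expensive that one can afford only about one per element.

\paragraph{Fast algorithms for \mon{}.}
Terao~\cite{Terao} recently reached $1-1/e-\varepsilon$ with $n\cdot\mathrm{poly}(1/\varepsilon,\log n)$ queries. At the low end of the query range, Chakrabarti and Kale~\cite{CK} obtained $1/4$ with $2n$ queries. D\"utting et al.~\cite{DFLNZ}, and independently Balkanski, DiSilvio, Kuhnle, and Peng~\cite{BDKP}, obtained $1/4$ with $n$ queries by a deterministic algorithm, called \textsc{QuickSwap} in~\cite{BDKP}. To our knowledge, no algorithm with at most $n$ queries, randomized or not, was known to beat $1/4$ on general matroids.

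\paragraph{Fast algorithms for \nmon{} and \pmat{}.}
Balkanski et al.~\cite{BDKP} also obtained $1/(6+4\sqrt2)\approx 0.086$ for \nmon{} with $2n$ queries, and $1/(4p)$ for \pmat{} with $n$ queries. Larger budgets give far better ratios, such as $0.401$ for \nmon{}~\cite{BF} and $1/(p+1)$ for \pmat{}~\cite{FNW}.

\begin{center}
\emph{How much of the approximation ratio must be given up to stay within $n$ queries?}
\end{center}

\paragraph{Our results.}
Our main result recovers $85\%$ of the gap between \textsc{QuickSwap} and greedy at no cost in queries. Let
\[
\rho=\frac12-\Big(\frac12-\frac1e\Big)e^{-2(1-1/e)}=0.4626\ldots
\]

\begin{theorem*}
\mon{} has a randomized algorithm that makes at most $n$ queries on every run and has approximation ratio $\max\{1/e,\ \rho-O(n^{-1/3})\}$.
\end{theorem*}

The algorithm has two stages. The first, \ramp{}, already improves both the ratio and the query count of \textsc{QuickSwap}, and it needs no change to handle non-monotone functions.

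\begin{theorem*}
\ramp{} makes at most one query per element and $n/e$ queries in expectation. Its ratio is $1/e$ for \mon{} and $(1-\frac1e)\ln\frac{e}{e-1}>0.289$ for \nmon{}.
\end{theorem*}

\ramp{} scans a random sample in random order. The factor by which a new element must beat the one it evicts falls from $\infty$ to $1$ during the scan.

The second stage is a randomized local search on stored weights. Evictions make these weights underestimate the value of the solution, and recomputing them after every swap is too expensive. We instead recompute each weight at the same rate at which we sample each outside element. The expected gain from recomputation then cancels the loss from underestimation exactly. This stage also works for $p$-matchoids.

\begin{theorem*}
For fixed $p$, \pmat{} has a randomized algorithm that makes at most $n$ queries on every run and has ratio $(1-e^{-(p+1)})/(p+1)-O(n^{-1/3})$.
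\end{theorem*}

All our ratios hold in expectation, whereas those of~\cite{BDKP} hold on every run. We do not improve the deterministic ratio. For the guarantee of \ramp{}, randomization is necessary (Proposition~\ref{prop:det}).

\subsection{Related work}

\paragraph{Special matroids.}
For a partition matroid, running greedy one part at a time gives $1/2$~\cite{FNW}, and this takes $n$ queries when every part has capacity one. The ratio $1-1/e-\varepsilon$ is attainable with $O_\varepsilon(n)$ queries for size constraints~\cite{MBKVK} and for partition matroids~\cite{GKSS}.

\paragraph{Relationship to D\"utting et al.~\cite{DFLNZ} and Balkanski et al.~\cite{BDKP}.}
From these papers we take the device that makes a step cost one query: marginals are measured against an infeasible set that retains evicted elements. Evicting the lightest element of a circuit, subject to a multiplicative margin, is older~\cite{Ash,CK,CGQ}. \textsc{QuickSwap} uses a fixed margin and is analyzed by comparing the optimum with the final solution. We vary the margin and make the comparison at every moment of the run.

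\paragraph{Relationship to Huang, Thiery, and Ward~\cite{HTW}.}
These authors lower the margin from one pass to the next and reach $1/2-\varepsilon$ in $O(1/\varepsilon)$ passes. \ramp{} lowers it within a single partial pass. Our second stage bounds the evicted weight by the gain divided by the margin, as they do. Its weights are lower bounds on the incremental values of Chekuri, Gupta, and Quanrud~\cite{CGQ}.

\paragraph{Subsampling.}
It is known that greedy and swapping algorithms can skip random elements without losing their ratio, and that doing so also handles non-monotonicity~\cite{FKK,HKFK}. For one matroid, the swapping algorithm of~\cite{FKK} has ratio $1/4$ for \mon{} and $1/(3+2\sqrt2)\approx0.172$ for \nmon{}. We use the same principle. Comparing a run with the run that omits one element is also a standard tool; see, e.g.,~\cite{BENW}.

\paragraph{Streaming algorithms with better ratios.}
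Feldman et al.~\cite{FLNSZ} obtain $0.3178$ in one adversarially ordered pass, and Buchbinder et al.~\cite{BFLS} obtain $0.507$ in one randomly ordered pass. Both use the multilinear extension, whose estimation takes many queries per element. The closest work to our second stage is the random-order local search of Shadravan~\cite{Sha}, simplified in~\cite{FLNSZ}. It has ratio $(1-e^{-(p+1)})/(p+1)-\varepsilon$ for $p$-matchoids, which is about $0.432$ for matroids, but it is designed to save memory and is not held to $n$ queries. Our second stage follows the same recurrence. What is new there is that $n$ queries suffice to realize it, for every rank.

\subsection{Preliminaries}

Let $f:2^{\uni}\to\mathbb R_{\ge0}$, with $|\uni|=n$, and write $f(u\mid A)=f(A+u)-f(A)$. This is $0$ when $u\in A$. We assume that $f$ is submodular, that is, $f(u\mid A)\ge f(u\mid B)$ whenever $A\subseteq B$ and $u\notin B$. As in the query count of~\cite{BDKP}, we take $f(\emptyset)=0$, allow queries to infeasible sets, and count only value queries. Our algorithms make polynomially many independence queries. We delete all loops of the matroid in advance.

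Let $O$ be an optimal solution and $\opt=f(O)$. An algorithm has ratio $\alpha$ if its output $S$ is always feasible and $\E f(S)\ge\alpha\,\opt$. By submodularity, every set $A$ satisfies
\begin{equation}\label{eq:sub}
f(O\cup A)\le f(A)+\sum_{o\in O\setminus A}f(o\mid A).
\end{equation}

A \emph{certified solution} is an ordered independent set $S$ with weights $w_a$ such that
\[
0\le w_a\le f(a\mid S_{<a})\qquad\text{for all }a\in S,
\]
where $S_{<a}$ is the set of elements before $a$. Summing gives $w(S)\le f(S)\le\opt$, so it suffices to bound the total weight $w(S)$ from below.

Let $S^{\theta}=\{a\in S:w_a\ge\theta\}$. The \emph{price} $\tau(u)$ of an element $u\in\uni$ is the largest $\theta$ with $u\in\operatorname{span}(S^\theta)$, and is $0$ if $u\notin\operatorname{span}(S)$. Thus $\tau(u)=w_u$ for $u\in S$. If $S+u$ is dependent, it contains a unique circuit $C$, and $\tau(u)=\min_{a\in C-u}w_a$.

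For $u\notin S$, the operation \ins$(u,\delta)$ first deletes a lightest element of $C-u$ if $S+u$ is dependent, breaking ties by a fixed rule. It then appends $u$ to $S$ with weight $\delta$. Neither prices nor \ins{} need value queries.

\begin{lemma}\label{lem:price}
Let $(S,w)$ be a certified solution.
\begin{enumerate}
\item[(a)] $\sum_{o\in I}\tau(o)\le w(S)$ for every independent set $I$.
\item[(b)] Let $A\supseteq S$, $u\notin A$, and $\delta=f(u\mid A)>\tau(u)$. Then \ins$(u,\delta)$ leaves a certified solution, raises $w(S)$ by $\delta-\tau(u)$, makes the price of $u$ equal to $\delta$, and lowers no price.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $\theta>0$, the set $\{o\in I:\tau(o)\ge\theta\}$ is independent and lies in $\operatorname{span}(S^\theta)$. So it has at most $|S^\theta|$ elements. Integrate over $\theta>0$.

(b) The new set is independent. A deletion only shrinks prefixes, and the prefix of $u$ is contained in $A$. So the solution stays certified by submodularity. The change in weight and the new price of $u$ follow from the definitions.

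It remains to show that no $\operatorname{span}(S^\theta)$ shrinks. This is clear unless an element $a$ with $w_a\ge\theta$ is deleted. In that case every element of $C-a$, including $u$, has weight at least $w_a$. So the new $S^\theta$ contains $C-a$ and spans $a$.
\end{proof}

\section{An approximation algorithm for \mon{} in $n/e$ expected queries}\label{sec:ramp}

\paragraph{Description of the algorithm.}
For $x\in[0,1]$, define
\[
H(x)=1-(1-x)e^{x-1},\qquad G(x)=1-\frac{H(0)}{H(x)}.
\]
We have $H'(x)=xe^{x-1}$, $H(0)=1-1/e$, and $H(1)=1$. Hence $G$ increases from $G(0)=0$ to $G(1)=1/e$.

Each element $u$ independently draws a label $x_u\in(0,1)\cup\{\infty\}$ with $\Pr[x_u\le x]=G(x)$ for $x\in[0,1]$. Elements with label $\infty$ are ignored. The other labels are almost surely distinct, and we process their elements in increasing order of label. An element is accepted if its marginal contribution, discounted by its label, exceeds its price. The set $A$ holds all elements accepted so far.

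\begin{algorithm}[ht]
\DontPrintSemicolon
$A,S\gets\emptyset$; draw the labels $x_u$\;
\For{each $u$ with $x_u<\infty$, in increasing order of $x_u$}{
  $\delta\gets f(u\mid A)$\;
  \If{$x_u\,\delta>\tau(u)$}{
    $A\gets A+u$; \ins$(u,\delta)$\;
  }
}
\Return{$(S,w)$}
\caption{\ramp{}}\label{alg:ramp}
\end{algorithm}

An accepted element has $\delta>\tau(u)\ge0$. So Lemma~\ref{lem:price}(b) applies to every insertion: the solution is always certified, and prices never fall.

\subsection{Overview of analysis}

Let $A_x$, $W_x$, and $\tau_x$ denote the set $A$, the weight $w(S)$, and the prices once the elements with label less than $x$ have been processed. The output has weight $W_1$. Define the \emph{surplus} of $u$ by
\[
J_u=e^{x_u-1}\big(x_uf(u\mid A_{x_u})-\tau_{x_u}(u)\big)^+
\]
if $x_u<\infty$, and by $J_u=0$ otherwise. Here $z^+=\max\{z,0\}$.

The analysis rests on two lemmas, neither of which needs monotonicity. The first is an identity for the final weight.

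\begin{lemma}\label{lem:identity}
Almost surely,
$\displaystyle W_1=\sum_{u\in\uni}J_u+\int_0^1e^{x-1}\big(W_x+xf(A_x)\big)\,dx$.
\end{lemma}

The second bounds the expected surplus of one element by an integral over the whole run. This holds although the element is examined at most once, and only with probability $1/e$.

\begin{lemma}\label{lem:one}
For every $o\in\uni$,
$\displaystyle \E J_o\ge\E\int_0^1e^{x-1}\big(xf(o\mid A_x)-\tau_x(o)\big)\,dx$.
\end{lemma}

\begin{theorem}\label{thm:ramp}
Algorithm~\ref{alg:ramp} makes at most one query per element, and the number of queries is binomial with parameters $n$ and $1/e$. On every instance of \nmon{},
\begin{equation}\label{eq:master}
\E W_1\ge\int_0^1xe^{x-1}\,\E f(O\cup A_x)\,dx .
\end{equation}
On every instance of \mon{}, $\E f(S)\ge\E W_1\ge\opt/e$.
\end{theorem}

\begin{proof}
The value $f(A)$ is always known, so each element with a finite label costs the one query $f(A+u)$.

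In Lemma~\ref{lem:identity}, drop the nonnegative terms $J_u$ with $u\notin O$, and apply Lemma~\ref{lem:one} to the rest. This gives
\[
\E W_1\ge\E\int_0^1e^{x-1}\bigg[\Big(W_x-\sum_{o\in O}\tau_x(o)\Big)+x\Big(f(A_x)+\sum_{o\in O}f(o\mid A_x)\Big)\bigg]dx .
\]
The first parenthesis is nonnegative by Lemma~\ref{lem:price}(a). The second is at least $f(O\cup A_x)$ by~\eqref{eq:sub}. This proves~\eqref{eq:master}. For monotone $f$ we have $f(O\cup A_x)\ge\opt$, and $\int_0^1xe^{x-1}dx=H(1)-H(0)=1/e$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:identity}}

\begin{proof}
Consider the potential
\[
\Phi(x)=e^{x-1}\big(W_x-(1-x)f(A_x)\big),
\]
which has $\Phi(0)=0$ and $\Phi(1)=W_1$. Between acceptances, $W_x$ and $A_x$ are constant, so $\Phi'(x)=e^{x-1}(W_x+xf(A_x))$.

Suppose $u$ is accepted with marginal $\delta$ and price $\tau$. Then $w(S)$ grows by $\delta-\tau$ and $f(A)$ grows by $\delta$. So $\Phi$ jumps by
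\[
e^{x_u-1}\big(\delta-\tau-(1-x_u)\delta\big)=e^{x_u-1}(x_u\delta-\tau)=J_u .
\]
All other elements have $J_u=0$. Adding the jumps to the integral of $\Phi'$ gives the identity.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:one}}

We need three properties of the label density $\gamma=G'$.

\begin{lemma}\label{lem:G}
For $x\in(0,1]$,
\[
\text{(i)}\ \ e^{x-1}(1-G(x))=H(x)\frac{\gamma(x)}x,\qquad
\text{(ii)}\ \ \frac{\gamma(x)}x\ge\frac1e,\qquad
\text{(iii)}\ \ G(x)\le\frac xe .
\]
\end{lemma}

\begin{proof}
Differentiation gives $\gamma(x)/x=H(0)e^{x-1}/H(x)^2$, which is (i).

For $y\in[0,1]$ we have $H'(y)=(y/e)e^y\le H(0)e^y$, and hence $H(x)\le H(0)e^x$. As $H(x)\le1$, it follows that $H(x)^2\le H(0)e^x$. This gives (ii).

Inequality (iii) is equivalent to $H(x)\le(e-1)/(e-x)$, that is, to $(1-x)e^{x-1}\ge(1-x)/(e-x)$. It holds because $(e-x)e^{x-1}$ equals $1$ at $x=0$ and has derivative $(e-1-x)e^{x-1}>0$ on $[0,1]$.
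\end{proof}

Now fix the labels of all elements other than $o$. In the rest of this subsection, expectations are over $x_o$ alone. The \emph{reference run} is the run with $x_o=\infty$. Let $m(x)$ and $t(x)$ be the values of $f(o\mid A_x)$ and $\tau_x(o)$ in the reference run. Both are step functions. The function $m$ is nonincreasing, and $t$ is nonnegative and nondecreasing. Put
\[
g(x)=\big(xm(x)-t(x)\big)^+,\qquad Z=\{x\in(0,1):g(x)>0\},\qquad \mu(x)=\int_{Z\cap(0,x)}\gamma(y)\,dy .
\]
The actual run has the same state as the reference run unless and until $o$ is accepted. So $o$ is accepted exactly when $x_o\in Z$, we have $\Pr[o\in A_x]=\mu(x)$, and
\begin{equation}\label{eq:J}
\E J_o=\int_0^1e^{y-1}g(y)\gamma(y)\,dy .
\end{equation}

The difference $G(x)-\mu(x)$ is the probability that $o$ was examined and rejected before $x$. The next lemma bounds the surplus missed through such a rejection.

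\begin{lemma}\label{lem:missed}
For $x\in(0,1)$,
$\displaystyle \big(G(x)-\mu(x)\big)g(x)\le\int_{Z\cap(0,x)}t(y)\frac{\gamma(y)}y\,dy$.
\end{lemma}

\begin{proof}
The left side is $0$ if $g(x)=0$ or if $(0,x]\subseteq Z$. Otherwise $m(x)>0$, and $s=\sup\big((0,x]\setminus Z\big)$ is defined. For every $s'\in(0,x]\setminus Z$ and every $y\in[s,x]$,
\[
t(y)\ge t(s')\ge s'm(s')\ge s'm(x).
\]
Taking the supremum over $s'$ gives $t(y)\ge s\,m(x)$ for all $y\in[s,x]$. In particular, $g(x)\le(x-s)m(x)$.

Since $(s,x]\subseteq Z$, Lemma~\ref{lem:G}(iii) gives $G(x)-\mu(x)\le G(s)\le s/e$. So the left side is at most $s(x-s)m(x)/e$. By Lemma~\ref{lem:G}(ii), the interval $(s,x)$ alone contributes at least this much to the right side.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Fix $x\in(0,1)$ and let $V_x=xf(o\mid A_x)-\tau_x(o)$. If $o\notin A_x$, then $V_x=xm(x)-t(x)\le g(x)$. If $o$ was accepted with label $y<x$, then $f(o\mid A_x)=0$. In that case Lemma~\ref{lem:price}(b) gives
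\[
\tau_x(o)\ge m(y)=\frac{g(y)+t(y)}y ,
\]
even if $o$ has since been evicted. Therefore
\begin{align*}
\E V_x&\le(1-\mu(x))g(x)-\int_{Z\cap(0,x)}\big(g(y)+t(y)\big)\frac{\gamma(y)}y\,dy\\
&\le(1-G(x))g(x)-\int_0^xg(y)\frac{\gamma(y)}y\,dy &&\text{Lemma~\ref{lem:missed}}.
\end{align*}
Multiply by $e^{x-1}$, integrate over $x$, and exchange the order of integration in the last term. All integrands are bounded, and we obtain
\begin{align*}
\int_0^1e^{x-1}\,\E V_x\,dx
&\le\int_0^1g(y)\Big[e^{y-1}(1-G(y))-(1-e^{y-1})\frac{\gamma(y)}y\Big]dy\\
&=\int_0^1g(y)\frac{\gamma(y)}y\big[H(y)-1+e^{y-1}\big]dy &&\text{Lemma~\ref{lem:G}(i)}\\
&=\int_0^1g(y)\gamma(y)e^{y-1}\,dy &&\text{definition of $H$}\\
&=\E J_o &&\text{by~\eqref{eq:J}}.
\end{align*}
Averaging over the other labels finishes the proof.
\end{proof}

\subsection{Tight examples}

The ratio $1/e$ of \ramp{} is exact. Let $f(S)=1$ if $S$ contains a fixed element $z$, and $f(S)=0$ otherwise. Then the algorithm finds $z$ with probability exactly $1/e$.

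Deterministic algorithms cannot reach this ratio even with considerably more queries. The construction below follows the lower bound of Kuhnle~\cite{Kuhnle}.

\begin{proposition}\label{prop:det}
A deterministic algorithm for \mon{} that makes fewer than $(n-1)/2$ queries has ratio at most $1/3$.
\end{proposition}

\begin{proof}
Run the algorithm on the uniform matroid of rank one with $f_0(S)=\min\{|S|,3\}$. Some element $z$ lies neither in the output nor in any queried set of size at most $2$. The function $f_z(S)=\min\{|S|+2\,|S\cap\{z\}|,\,3\}$ is monotone and submodular, and it agrees with $f_0$ on every query. On $f_z$ the algorithm therefore returns a set of value at most $1$, while $f_z(\{z\})=3$.
\end{proof}

\section{An approximation algorithm for \mon{} in $n$ queries}\label{sec:main}

\ramp{} leaves about $(1-1/e)n$ queries unused. We now spend them on raising the weight of its solution toward $\opt/2$. In this section $f$ is monotone.

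\paragraph{Description of the algorithm.}
Set
\[
K=\lceil n^{2/3}\rceil,\qquad\beta=n^{-1/3},\qquad\lambda=2+\beta+1/\beta .
\]
The algorithm works in short rounds, each involving about a $1/K$ fraction of the ground set. A round first recomputes the weights in a random block of $S$. The block is consecutive in the order of $S$, so this costs one query per element plus one more. The round then resets $A$ to $S$, which discards all evicted elements at the cost of one query. Finally, it tries to insert random elements from outside $S$, with margin $\beta$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\textbf{Input:} a certified solution $(S,w)$, updated in place\;
split $S$ into $K$ consecutive, possibly empty, blocks of size at most $\lceil|S|/K\rceil$\;
pick a block $B$ uniformly at random, and set $w_a\gets f(a\mid S_{<a})$ for all $a\in B$\label{line:block}\;
$A\gets S$; query $f(A)$; $R\gets\uni\setminus S$\label{line:reset}\;
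\For{$i=1$ to $\lceil|R|/K\rceil$}{
  draw $u$ uniformly from $R$, independently of the past\;
  \If{$u\notin A$}{
    $\delta\gets f(u\mid A)$\;
    \If{$\delta>(1+\beta)\tau(u)$}{
      $A\gets A+u$; \ins$(u,\delta)$\;
    }
  }
}
\caption{The \round{} subroutine}\label{alg:round}
\end{algorithm}

\begin{algorithm}[ht]
\DontPrintSemicolon
$(S,w)\gets$ \ramp{}\;
\While{at least $n/K+4$ queries of the budget remain}{
  \round$(S,w)$\;
}
\Return{$S$}
\caption{The two-stage algorithm with a budget of $Tn$ queries, $T\ge1$}\label{alg:main}
\end{algorithm}

\subsection{Overview of analysis}

Each round closes roughly a $2/K$ fraction of the gap between $w(S)$ and $\opt/2$.

\begin{lemma}\label{lem:round}
Let \round{} start from a certified solution of weight $W$. It makes at most $n/K+4$ queries and ends with a certified solution of weight $W+\Delta$, where $\Delta\ge0$ and
\[
\E\Delta\ge\frac{\opt-(2+\beta)W}{K+\lambda}.
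\]
\end{lemma}

Our main result is the case $T=1$ of the following theorem. For $T=2$, the limiting ratio exceeds $0.494$.

\begin{theorem}\label{thm:main}
Fix $T\ge1$. Algorithm~\ref{alg:main} makes at most $Tn$ queries on every run, and its ratio for \mon{} is at least
\[
\max\Big\{\frac1e,\ \ \frac12-\Big(\frac12-\frac1e\Big)e^{-2(T-1/e)}-O(n^{-1/3})\Big\}.
\]
\end{theorem}

\begin{proof}
\ramp{} makes at most $n$ queries, and a round starts only if the budget covers it. Rounds never lower the weight, so the bound $1/e$ follows from Theorem~\ref{thm:ramp}. For the second bound we may assume that $n$ is large.

Imagine that the rounds continue forever, regardless of the budget. Let $W^{(j)}$ be the weight after $j$ rounds, and let $D_j=\opt/(2+\beta)-\E W^{(j)}$. Theorem~\ref{thm:ramp} gives $D_0\le(\frac12-\frac1e)\opt$. Lemma~\ref{lem:round} gives $D_{j+1}\le\big(1-\frac{2+\beta}{K+\lambda}\big)D_j$, and this factor lies in $(0,1)$. Since $1/(2+\beta)\ge1/2-\beta/4$, we get
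\begin{equation}\label{eq:rounds}
\E W^{(j)}\ge\Big[\frac12-\frac\beta4-\Big(\frac12-\frac1e\Big)e^{-2j/(K+\lambda)}\Big]\opt .
\end{equation}

By Chebyshev's inequality, \ramp{} makes more than $n/e+n^{2/3}$ queries with probability at most $n^{-1/3}/4$. Outside this event, the algorithm completes at least
\[
r=\Big\lfloor\frac{(T-1/e)n-n^{2/3}}{n/K+4}\Big\rfloor
\]
rounds, so its output has value at least $W^{(r)}$. As $W^{(r)}\le\opt$ always,
\[
\E f(S)\ge\E W^{(r)}-\tfrac14n^{-1/3}\opt .
\]
Finally,
\[
(n/K+4)(K+\lambda)=n(1+4K/n)(1+\lambda/K)=n\big(1+O(n^{-1/3})\big).
\]
Hence $r/(K+\lambda)=T-1/e-O(n^{-1/3})$, and the claim follows from~\eqref{eq:rounds} with $j=r$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}

\begin{proof}
Line~\ref{line:block} needs the values of at most $|B|+1$ prefixes of $S$. Line~\ref{line:reset} needs one query, and each iteration of the loop needs at most one. With $S$ the input solution, the total is at most
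\[
\lceil|S|/K\rceil+2+\lceil(n-|S|)/K\rceil\le n/K+4 .
\]
Line~\ref{line:block} keeps the solution certified and lowers no weight. Each insertion keeps it certified and raises $w(S)$, by Lemma~\ref{lem:price}(b).

Let $F$ be the value of $f$ on the input solution. Write $\Delta=\Delta_1+\Delta_2$, where $\Delta_1\ge0$ is gained on Line~\ref{line:block} and $\Delta_2\ge0$ in the loop. Each element of $S$ lies in $B$ with probability $1/K$, so
\begin{equation}\label{eq:d1}
K\,\E\Delta_1=\sum_{a\in S}\big(f(a\mid S_{<a})-w_a\big)=F-W .
\end{equation}

An insertion raises $f(A)$ by $\delta$ and raises $w(S)$ by $\delta-\tau(u)\ge\beta\delta/(1+\beta)$. So on every run, and at every moment of the loop,
\begin{equation}\label{eq:drift}
f(A)\le F+(1+1/\beta)\Delta\qquad\text{and}\qquad w(S)\le W+\Delta .
\end{equation}

In terms of the state at the start of iteration $i$, define
\[
Y_i=\sum_{o\in O\setminus A}\big(f(o\mid A)-(1+\beta)\tau(o)\big)^+ .
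\]
The set $A$ contains the input solution, so $O\setminus A\subseteq R$. If $o\in O\setminus A$ is drawn, the weight grows by at least its term in $Y_i$. Hence the expected gain of iteration $i$, given the past, is at least $Y_i/|R|$. Moreover, on every run,
\begin{align*}
Y_i&\ge\opt-f(A)-(1+\beta)w(S)&&\text{\eqref{eq:sub}, monotonicity, Lemma~\ref{lem:price}(a)}\\
&\ge\opt-F-(1+\beta)W-\lambda\Delta&&\text{by~\eqref{eq:drift}}.
\end{align*}
Let $c=\opt-F-(1+\beta)W-\lambda\,\E\Delta$. Then $\E Y_i\ge\max\{c,0\}$ for every $i$. The loop has at least $|R|/K$ iterations, so
\begin{equation}\label{eq:d2}
K\,\E\Delta_2\ge\opt-F-(1+\beta)W-\lambda\,\E\Delta .
\end{equation}
This also holds when $R=\emptyset$, since then $F=\opt$ and $c\le0$.

When we add~\eqref{eq:d1} and~\eqref{eq:d2}, the terms in $F$ cancel. What remains is $(K+\lambda)\E\Delta\ge\opt-(2+\beta)W$.
\end{proof}

\section{Approximation algorithm for \nmon{} in $n/e$ expected queries}

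Theorem~\ref{thm:ramp} used monotonicity only to bound $f(O\cup A_x)$ in~\eqref{eq:master}. For general $f$ we use the following known lemma instead.

\begin{lemma}[Lemma 2.2 in \cite{BFNS}]\label{lem:bfns}
Let $h:2^\uni\to\mathbb R_{\ge0}$ be submodular. Let $X$ be a random set that contains each element with probability at most $q$, not necessarily independently. Then $\E h(X)\ge(1-q)h(\emptyset)$.
\end{lemma}

\begin{theorem}
Algorithm~\ref{alg:ramp} has ratio $(1-\frac1e)\ln\frac e{e-1}>0.289$ for \nmon{}. It makes at most $n$ queries on every run and $n/e$ in expectation.
\end{theorem}

\begin{proof}
The query bounds are part of Theorem~\ref{thm:ramp}. An element lies in $A_x$ only if its label is less than $x$, which has probability $G(x)$. Lemma~\ref{lem:bfns} with $h(X)=f(O\cup X)$ gives $\E f(O\cup A_x)\ge(1-G(x))\opt$. By~\eqref{eq:master},
\[
\E f(S)\ge\E W_1\ge\opt\int_0^1H'(x)\frac{H(0)}{H(x)}\,dx=\opt\cdot H(0)\ln\frac1{H(0)} .\qedhere
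\]
\end{proof}

\section{Approximation algorithm for \pmat{} in $n$ queries}

A $p$-matchoid is given by matroids $\mathcal M_\ell$ on subsets $\uni_\ell\subseteq\uni$, with each element in at most $p$ of the subsets. A set $S$ is feasible if $S\cap\uni_\ell$ is independent in $\mathcal M_\ell$ for every $\ell$. We have an independence oracle for each $\mathcal M_\ell$, and we delete infeasible singletons in advance.

\paragraph{Description of the algorithm.}
Certified solutions are defined as before, with $S$ feasible. For $u\in\uni_\ell$, let $\tau^\ell(u)$ be its price in $\mathcal M_\ell$ with respect to $S\cap\uni_\ell$. Put $\tau(u)=\sum_{\ell:\,u\in\uni_\ell}\tau^\ell(u)$.

We use the exchange rule of~\cite{CGQ,FKK}. For each $\ell$ such that $(S+u)\cap\uni_\ell$ contains a circuit of $\mathcal M_\ell$, \ins$(u,\delta)$ marks a lightest element of that circuit other than $u$. It then deletes all marked elements and appends $u$ with weight $\delta$. The algorithm starts from $S=\emptyset$ and calls \round{} $r=\lfloor n/(n/K+4)\rfloor$ times, with $K$ and $\beta$ as in Section~\ref{sec:main}.

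\begin{theorem}
For fixed $p$, this algorithm makes at most $n$ queries on every run. Its ratio for \pmat{} is $(1-e^{-(p+1)})/(p+1)-O(n^{-1/3})$.
\end{theorem}

\begin{proof}
Each round still costs at most $n/K+4$ queries. An insertion breaks the unique circuit in every violated matroid, so $S$ stays feasible. It stays certified by the argument of Lemma~\ref{lem:price}(b). The deleted elements weigh at most $\tau(u)$ in total, so $w(S)$ grows by at least $\delta-\tau(u)$. Hence~\eqref{eq:d1} and~\eqref{eq:drift} remain valid, and iteration $i$ still gains at least $Y_i/|R|$ in conditional expectation.

Applying Lemma~\ref{lem:price}(a) in each matroid gives
\[
\sum_{o\in O}\tau(o)=\sum_\ell\sum_{o\in O\cap\uni_\ell}\tau^\ell(o)\le\sum_\ell w(S\cap\uni_\ell)\le p\,w(S).
\]
Let $\kappa=1+(1+\beta)p$ and $\lambda_p=\kappa+1/\beta$. By~\eqref{eq:sub} and~\eqref{eq:drift}, we now have $Y_i\ge\opt-F-(1+\beta)pW-\lambda_p\Delta$. So~\eqref{eq:d2} becomes
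\[
K\,\E\Delta_2\ge\opt-F-(1+\beta)pW-\lambda_p\,\E\Delta .
\]
Adding~\eqref{eq:d1} gives $\E\Delta\ge(\opt-\kappa W)/(K+\lambda_p)$. Starting from weight $0$, after $r$ rounds we have
\[
\E f(S)\ge\frac{\opt}\kappa\Big(1-\Big(1-\frac\kappa{K+\lambda_p}\Big)^r\Big)\ge\frac{\opt}\kappa\Big(1-e^{-\kappa r/(K+\lambda_p)}\Big).
\]
The claim follows since $\kappa=p+1+O(n^{-1/3})$ and $r/(K+\lambda_p)=1-O(n^{-1/3})$.
\end{proof}

\section{Conclusion}

With randomization, $n$ queries suffice for a ratio of $0.4626-o(1)$ on every matroid, and $n/e$ expected queries suffice for $1/e$. Two questions remain. The first is whether $n$ queries suffice for the greedy ratio $1/2$; our bound approaches it exponentially fast as the budget grows, but does not reach it. The second is whether a deterministic algorithm can beat $1/4$ by a constant with $n$ queries, which Proposition~\ref{prop:det} does not rule out.

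\end{document}
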